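\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\clip}{\mathbf{clip}}

\title{Understanding Why Coordinate-wise Clipping Converges Faster Than Its Directional Sharpness Predicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate-wise clipping can outperform gradient descent when high curvature is confined to a few coordinates. Pan and Li proved this for non-convex $L$-smooth functions whose Hessian has norm at most $\ell$ once an unknown, point-dependent $\eps$-fraction of the coordinates is deleted. For sufficiently uniform gradients, they obtained the effective smoothness constant $\sqrt{\eps}L+\ell$. In this paper, we improve the constant to $\eps L+\ell$ under the same assumptions, and show that this order is optimal. The proof rests on a \emph{two-point bound}, which lets us treat the moving set of bad coordinates as if it were fixed. We then remove the assumptions on the gradient. One clipping algorithm attains the optimal deterministic gradient complexity in every norm simultaneously, and a sign variant attains the optimal stochastic $\ell_1$ complexity in high dimension. Constant-step sign descent, in contrast, provably pays $\sqrt{\eps}L$.
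\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithms that rescale the gradient coordinate by coordinate, such as Adam~\cite{adam}, signSGD~\cite{bernstein} and coordinate-wise clipping~\cite{zhang}, often train transformers faster than stochastic gradient descent (SGD). Smoothness alone cannot explain this, because gradient descent and SGD are already worst-case optimal for smooth non-convex functions~\cite{carmon,arjevani}. Pan and Li~\cite{panli} proposed a structural explanation. In their model the Hessian has norm at most $L$, and at every point its norm falls to $\ell\ll L$ when an $\eps$-fraction of \emph{bad} coordinates is deleted. They showed that the curvature along a sufficiently uniform clipped gradient, its \emph{directional sharpness}, is $O(\sqrt{\eps}L+\ell)$. A clipped step therefore reduces the loss by $\Omega(\|\nabla f\|_2^2/(\sqrt{\eps}L+\ell))$.

In this paper, we determine the optimal rate in this model. A quadratic example shows where the square root comes from and why it might be avoidable. Let $u\in\R^d$ be the unit vector with equal positive entries on the $\eps d$ bad coordinates, let $w$ be the corresponding unit vector on the other coordinates, and set
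\begin{equation}\label{eq:example}
f(x)=\one^\top x+L\,(u^\top x)(w^\top x).
\end{equation}
The gradient at the origin is $\one$, which clipping leaves unchanged, and
$f(-\eta\one)=-\eta d+\sqrt{\eps(1-\eps)}\,L\eta^2d$.
No step size gains more than $\|\nabla f(0)\|_2^2/(4\sqrt{\eps(1-\eps)}L)$, so the square root is necessary for a single clipped step. However, a step with $\eta\gg1/L$ creates a gradient of norm about $\eta L\sqrt d$. An ordinary gradient step then recovers about $L\eta^2d/2$, far more than the overshoot when $\eps$ is small.

We show in Section~\ref{sec:twopoint} that the same mechanism works for every function in the model. The difficulty is that the bad set is unknown and may change many times within one step. In Section~\ref{sec:clip} we use this result to improve the theorem of Pan and Li, and to design algorithms that need no assumptions on the gradient.

The paper makes three contributions.
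\begin{enumerate}
\item We improve $\sqrt{\eps}L+\ell$ to $\eps L+\ell$ under the assumptions of~\cite{panli}. The bound holds for the loss after one extra gradient step, and for the convergence rate of clipping with \textbf{no extra step}.
\item We remove both uniformity assumptions. We give a deterministic algorithm with a guarantee in \textbf{every norm}, and a stochastic algorithm with a guarantee in the $\ell_1$ norm.
\item We prove \textbf{matching lower bounds}, and show that constant-step sign descent does not attain the new rate.
\end{enumerate}

\section{Related Work}

\textbf{Convergence Rates in $\ell_\infty$ Geometry.}
Let $\Delta$ be the initial suboptimality and $L_\infty$ the smoothness constant for the $\ell_\infty$ norm. Within $T$ steps, sign descent finds a point with $\|\nabla f\|_1^2=O(L_\infty\Delta/T)$~\cite{balles,xie}. Tao, Yu and Zhang~\cite{tao} proved matching upper and lower bounds for signSGD in this geometry. For $\ell_1$ accuracy $\gamma$ and total coordinate-wise noise $\sigma$, the leading term of its complexity is $L_\infty\Delta\sigma^2/\gamma^4$. Related analyses of signSGD~\cite{bernstein}, AdaGrad~\cite{jiang} and Adam~\cite{xie} use the trace of a fixed diagonal bound on the Hessian, which is at least $L_\infty$. In the model of Pan and Li, the worst-case value of $L_\infty$ is of order $d(\sqrt{\eps}L+\ell)$, as~\eqref{eq:example} illustrates. All of these bounds thus retain the square root. Ours have $d(\eps L+\ell)$ in place of $L_\infty$.

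\textbf{Faster Rates from Structured Curvature.}
The constant $\eps L+\ell$ is easy to obtain in two special cases. For convex $f$, the diagonal blocks of the Hessian control the off-diagonal block. For a fixed and known bad set, one can use block coordinate descent~\cite{wright}. We assume neither. Repairing a long step with short ones is an established idea, which Kelner et al.~\cite{kelner} developed for convex objectives with several scales. Doikov, Stich and Jaggi~\cite{doikov} treat non-convex functions with a few large Hessian eigenvalues by spectral preconditioning, whereas our algorithms use one gradient per step.

\textbf{Proof Techniques.}
Adding a quadratic and passing to the convex conjugate is the standard route to interpolation inequalities. Without bad coordinates, our two-point bound is the inequality for smooth non-convex functions of Taylor, Hendrickx and Glineur~\cite{taylor}. Our lower bounds use one-dimensional resisting oracles~\cite{chewi,jiang}, spectral sparsification~\cite{bss,bdm}, and the stochastic lower bound of~\cite{arjevani}.

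\textbf{Coordinate-wise Clipping.}
Zhang et al.~\cite{zhang} analyzed coordinate-wise clipping as a remedy for heavy-tailed noise. The closest work to ours is~\cite{panli}, from which we take the model and the rule of clipping a fixed fraction of the coordinates. There are two main differences. First, we charge the interaction between good and bad coordinates to the next gradient, while they bound it by its worst-case size. Second, their theorem concerns one step with an exact and uniform gradient, while we also obtain global rates for arbitrary and noisy gradients.

\section{Loss Reduction with Moving Bad Coordinates}\label{sec:twopoint}

In this section, we state the model and introduce the inequality behind all of our upper bounds.

\subsection{From Directional Sharpness to a Two-Point Bound}

Fix $0<\ell\le L$ and an integer $k=\eps d$ with $1\le k<d$. Let $\F$ be the class of $C^2$ functions $f:\R^d\to\R$ such that, at every $x$,
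\begin{itemize}
\item $\|\nabla^2f(x)\|_2\le L$, and
\item there is a set of $k$ coordinates, which may depend on $x$, such that deleting these rows and columns from $\nabla^2f(x)$ leaves a matrix of spectral norm at most $\ell$.
\end{itemize}
This is the class studied in~\cite{panli}. For a set $S$ of coordinates, $v_S$ agrees with $v$ on $S$ and is zero elsewhere. We always write $G$ for the complement of $S$.

Suppose first that $f$ is a quadratic with Hessian $H$ and bad set $S$, and consider a step $h=y-x$. The square root in the directional sharpness comes from the cross term $2h_S^\top Hh_G$. We can instead write
\[
h^\top Hh=h_G^\top Hh_G+2h_S^\top Hh-h_S^\top Hh_S .
\]
Since $Hh=\nabla f(y)-\nabla f(x)$, this gives the \emph{two-point bound}
\begin{equation}\label{eq:twopoint}
f(y)\le f(x)+\nabla f(x)^\top h_G+\nabla f(y)^\top h_S+\frac{\ell}{2}\|h_G\|_2^2+\frac L2\|h_S\|_2^2 .
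\end{equation}
If the entries of $h$ have equal magnitude, the last two terms are at most $\frac12(\eps L+\ell)\|h\|_2^2$. The price is the term $\nabla f(y)^\top h_S$. It is large only when the new gradient is large, and then further progress is easy.

\subsection{The Two-Point Bound and Moving Coordinates}

For general $f\in\F$, one might try to average the Hessian over the segment from $x$ to $y$. But the matrix inequality behind~\eqref{eq:twopoint} does not survive averaging. The average $\bar H$ of the Hessian of~\eqref{eq:example} over all bad sets satisfies $\bar H\one=\lambda\one$ with $\lambda=2\sqrt{\eps(1-\eps)}L$. For this matrix and $h=\one$, inequality~\eqref{eq:twopoint} would require $(1-2\eps)\lambda\le\eps L+\ell$. This is false when $\eps$ is small and $\ell\le\eps L$.

Nevertheless, Lemma~\ref{lem:twopoint} shows that \textbf{for every $f\in\F$ and all $x,y$, inequality~\eqref{eq:twopoint} holds for a single set $S$ of size $k$}. We join $x$ to $y$ by the curve along which the gradient of a convexified objective moves in a straight line. On this curve, each Hessian is tested against the same gradient difference. The $k$ largest entries of that vector form the worst possible bad set at all points of the curve at once.

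\section{Coordinate-wise Clipping}\label{sec:clip}

\subsection{Clipping Tolerates a Longer Step}

Write $\clip_c(v)_i=\sgn(v_i)\min\{|v_i|,c\}$. To clip the top $\delta$-fraction, where $\eps<\delta\le1$, let $c_t$ be the $\lceil\delta d\rceil$-th largest magnitude of an entry of $\nabla f(x_t)$, and let $g_t=\clip_{c_t}(\nabla f(x_t))$. Pan and Li assume that
\begin{equation}\label{eq:uniform}
\|g_t\|_2\ge C_1\|\nabla f(x_t)\|_2,\qquad C_2\|g_t\|_2\ge\sqrt d\,c_t .
\end{equation}
Put $\theta=\eps\min\{C_2^2,1/\delta\}<1$. We take a clipped step of size $(1-\theta)/(2\theta L+\ell)$ and then a gradient step of size $1/L$. The guaranteed loss decrements, divided by $\|\nabla f(x_t)\|_2^2$, are
\[
\underbrace{\frac{C_1^2}{(4\sqrt{\eps}L+2\ell)\,C_2}}_{\text{Pan and Li}}
\qquad\text{and}\qquad
\underbrace{\frac{(1-\theta)\,C_1^2}{4\theta L+2\ell}}_{\text{this paper}} .
\]
For $g_t\ne0$ we have $C_2\ge1$, so the first denominator is at least $4\sqrt\theta L+2\ell$. When $C_2$ is a constant and $\ell\le\eps L$, the gain is of order $\eps^{-1/2}$ as $\eps\to0$.

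The extra gradient step is needed only to make the loss itself decrease. Without it, the potential
\begin{equation}\label{eq:potential}
V(x)=f(x)-\frac1{2L}\|\nabla f(x)\|_2^2
\end{equation}
still decreases at the improved rate, up to a factor of two, whenever our decrement is at least twice that of gradient descent.

\subsection{Clipping without Uniform Gradients}

The conditions~\eqref{eq:uniform} may fail along a trajectory, since a long step can concentrate the gradient on a few coordinates. Algorithm~\ref{alg:clip} therefore sets its threshold from the gradient, and takes a short step when the gradient is concentrated. Its threshold equation has a unique solution $c\ge0$, which can be found by sorting. Algorithm~\ref{alg:sign} applies the same idea to sign updates and tolerates noise. Both use one gradient estimate per iteration and never identify the bad set.

\begin{algorithm}[ht]
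\caption{Clipping with short steps}\label{alg:clip}
\begin{algorithmic}
\Require initial point $x_0$, parameters $L,\ell,k$
\For{$t\gets0,\dots,T-1$}
\State $a\gets\nabla f(x_t)$
\State find $c\ge0$ with $\sum_i\max\{|a_i|-c,0\}=5kLc/\ell$
\State $g\gets\clip_c(a)$, \quad $Q\gets a^\top g/(2\ell)$, \quad $D_t\gets\max\{Q/3,\ \|a\|_2^2/(4L)\}$
\State \textbf{if} $Q/3\ge\|a\|_2^2/(4L)$ \textbf{then} $x_{t+1}\gets x_t-g/\ell$ \textbf{else} $x_{t+1}\gets x_t-a/L$
\EndFor
\State \Return the iterate $x_t$ with the smallest $D_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{SignSGD with sparse steps}\label{alg:sign}
\begin{algorithmic}
\Require initial point $x_0$, learning rate $\eta$, parameter $k$
\For{$t\gets0,\dots,T-1$}
\State $\hat a_t\gets$ an estimate of $\nabla f(x_t)$
\State $R\gets$ the indices of the $k$ entries of $\hat a_t$ of largest magnitude
\If{$\|(\hat a_t)_R\|_1\le\frac13\|\hat a_t\|_1$}
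\State $x_{t+1}\gets x_t-\eta\,\sgn(\hat a_t)$
\Else
\State $x_{t+1}\gets x_t-2\eta\,\sgn((\hat a_t)_R)$
\EndIf
\EndFor
\State \Return $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[informal]\label{thm:informal}
Let $f\in\F$. For the convergence rates, let $f(x_0)-\inf f\le\Delta$.
\begin{enumerate}
\item For uniform gradients and small $\eps$, a clipped step and a gradient step reduce the loss by $\Omega(\|\nabla f\|_2^2/(\eps L+\ell))$. No deterministic first-order algorithm can guarantee a larger order, even with $k/4-1$ queries.
\item For arbitrary gradients, Algorithm~\ref{alg:clip} finds a point with $\|\nabla f\|_1^2=O(d(\eps L+\ell)\Delta/T)$. Its rate is optimal among deterministic gradient methods, in the $\ell_1$ norm and in every other norm.
\item With noise level $\sigma$, Algorithm~\ref{alg:sign} reaches a small accuracy $\E\|\nabla f\|_1\le\gamma$ with $O(d(\eps L+\ell)\Delta\sigma^2/\gamma^4)$ samples. In high dimension, this is optimal among all algorithms.
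\end{enumerate}
\end{theorem}

Appendix~\ref{sec:upper} states and proves the upper bounds, and Appendix~\ref{sec:lower} the lower bounds. Theorem~\ref{thm:signlower} there shows that the improvement over sign descent is not an artifact of its analysis. For small $\eps$ and large $T$, every constant step size can leave $\|\nabla f\|_1^2=\Omega(d\sqrt{\eps}L\Delta/T)$.

\section{Conclusion}

When an $\eps$-fraction of the coordinates carries the high curvature, the optimal effective smoothness is $\eps L+\ell$. This holds although the function is non-convex and the bad set is unknown and moving. Directional sharpness describes one step correctly, but it overstates the cost of a sequence of steps. Our results are worst-case statements, and we ran no experiments. The gain is large when $\ell\ll\sqrt{\eps}L$ and $\eps$ is small, and it is at most a small constant factor at the ratios $L/\ell\approx2$--$3$ measured in~\cite{panli}. Whether momentum or step size schedules allow Adam itself to reach the optimal rate remains open.

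\appendix

\section{Convergence of Clipping with Moving Bad Coordinates}\label{sec:upper}

This appendix proves the upper bounds of Theorem~\ref{thm:informal}. Throughout, $f\in\F$, and $f(x_0)-\inf f\le\Delta$ whenever $\Delta$ appears. We assume nothing about how fast the Hessian or the bad set changes. For a step from $x$ to $y$ we write
\[
h=y-x,\qquad a=\nabla f(x),\qquad b=\nabla f(y).
\]
By $L$-smoothness, the potential~\eqref{eq:potential} satisfies
\begin{equation}\label{eq:sandwich}
\inf f\le f\bigl(x-\nabla f(x)/L\bigr)\le V(x)\le f(x).
\end{equation}

\subsection{The Two-Point Bound}

We prove~\eqref{eq:twopoint} with an additional negative term.

\begin{lemma}[Two-point bound]\label{lem:twopoint}
For all $x,y\in\R^d$ there is a set $S$ of $k$ coordinates such that
\[
f(y)\le f(x)+a^\top h_G+b^\top h_S+\frac\ell2\|h_G\|_2^2+\frac L2\|h_S\|_2^2-\frac{\|(b-a-\ell h)_G\|_2^2}{2(L+\ell)} .
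\]
\end{lemma}

\begin{proof}
Fix $M>L$ and let $\phi(z)=f(z)+\frac M2\|z\|_2^2$. This function is $C^2$ and strongly convex, so $\nabla\phi$ is a $C^1$ diffeomorphism of $\R^d$. Put
\[
p=\nabla\phi(y)-\nabla\phi(x)=b-a+Mh,
\]
and let $S$ index the $k$ entries of $p$ of largest magnitude. Define a curve from $z(0)=x$ to $z(1)=y$ by $\nabla\phi(z(\tau))=\nabla\phi(x)+\tau p$. With $K_\tau=\nabla^2\phi(z(\tau))\succ0$ we have $z'(\tau)=K_\tau^{-1}p$, and so
\begin{equation}\label{eq:curve}
\frac{d}{d\tau}\Bigl[\phi(z(\tau))-\nabla\phi(y)^\top z(\tau)\Bigr]=-(1-\tau)\,p^\top K_\tau^{-1}p .
\end{equation}

Fix $\tau$, let $G'$ be the complement of a bad set at $z(\tau)$, and let $v=p_{G'}/(M+\ell)$. Since $v$ is supported on $G'$, we have $v^\top K_\tau v\le(M+\ell)\|v\|_2^2$. Positive definiteness gives
\[
p^\top K_\tau^{-1}p\ \ge\ 2p^\top v-v^\top K_\tau v\ \ge\ \frac{\|p_{G'}\|_2^2}{M+\ell}\ \ge\ \frac{\|p_G\|_2^2}{M+\ell},
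\]
where the last inequality uses the choice of $S$. The final expression does not depend on $\tau$. Integrating~\eqref{eq:curve} over $[0,1]$ and substituting the definition of $\phi$, we obtain
\[
f(y)\le f(x)+b^\top h+\frac M2\|h\|_2^2-\frac{\|p_G\|_2^2}{2(M+\ell)} .
\]
Since $p=(b-a-\ell h)+(M+\ell)h$,
\[
\frac{\|p_G\|_2^2}{2(M+\ell)}=\frac{\|(b-a-\ell h)_G\|_2^2}{2(M+\ell)}+(b-a)^\top h_G+\frac{M-\ell}2\|h_G\|_2^2 .
\]
This proves the lemma with $M$ in place of $L$. There are finitely many sets $S$, so one of them works along a sequence $M\downarrow L$. Taking the limit completes the proof.
\end{proof}

\subsection{The Improved Descent Lemma}

\begin{theorem}[Descent lemma for clipping]\label{thm:descent}
Let $g_t$ be the gradient with its top $\delta$-fraction clipped, where $\delta>\eps$, and assume~\eqref{eq:uniform}. Set
\[
\theta=\eps\min\{C_2^2,1/\delta\},\qquad\Lambda=2\theta L+\ell,\qquad\eta=\frac{1-\theta}{\Lambda},\qquad y_t=x_t-\eta g_t .
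\]
\begin{enumerate}
\item[(a)] If $x_{t+1}=y_t-\nabla f(y_t)/L$, then
\[
f(x_{t+1})\le f(x_t)-\frac{(1-\theta)C_1^2}{4\theta L+2\ell}\,\|\nabla f(x_t)\|_2^2 .
\]
\item[(b)] Suppose instead that $x_{t+1}=y_t$ and that~\eqref{eq:uniform} holds, for all $t<T$. If $2\Lambda\le(1-\theta)C_1^2L$, then
\[
\frac1T\sum_{t<T}\|\nabla f(x_t)\|_2^2\le\frac{4(2\theta L+\ell)\Delta}{(1-\theta)C_1^2\,T} .
\]
\end{enumerate}
Without the second condition in~\eqref{eq:uniform}, both statements hold with $\theta=\eps/\delta$.
\end{theorem}

\begin{proof}
We drop the index $t$. At least $\delta d$ entries of $g$ have magnitude $c$, so $dc^2\le\|g\|_2^2/\delta$. The second condition in~\eqref{eq:uniform}, when assumed, gives $dc^2\le C_2^2\|g\|_2^2$. Hence every set $S$ of size $k$ satisfies
\begin{equation}\label{eq:mass}
\|g_S\|_2^2\le kc^2\le\theta\|g\|_2^2 .
\end{equation}

Apply Lemma~\ref{lem:twopoint} with $h=-\eta g$ and subtract $\|b\|_2^2/(2L)$ from both sides. Young's inequality and the Cauchy--Schwarz inequality give, respectively,
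\[
b^\top h_S-\frac{\|b_S\|_2^2}{2L}\le\frac L2\|h_S\|_2^2,
\qquad
\frac{\|(b-a-\ell h)_G\|_2^2}{L+\ell}+\frac{\|b_G\|_2^2}{L}\ge\frac{\|(a+\ell h)_G\|_2^2}{A},
\]
where $A=2L+\ell$. Therefore
\[
V(y)-f(x)\le a^\top h_G+\frac\ell2\|h_G\|_2^2-\frac{\|(a+\ell h)_G\|_2^2}{2A}+L\|h_S\|_2^2 .
\]
Clipping preserves signs and does not increase magnitudes, and $\eta\ell\le1$. Thus $a_ig_i\ge g_i^2$ and $|a_i-\eta\ell g_i|\ge(1-\eta\ell)|g_i|$ for every $i$. It follows that $V(y)-f(x)\le-\kappa\|g_G\|_2^2+L\eta^2\|g_S\|_2^2$, where
\[
\kappa=\eta-\frac{\ell\eta^2}2+\frac{(1-\eta\ell)^2}{2A}=\frac1{2A}+\frac{2L}A\Bigl(\eta-\frac{\ell\eta^2}2\Bigr)>0 .
\]
By~\eqref{eq:mass}, this is at most $-\bigl((1-\theta)\kappa-\theta L\eta^2\bigr)\|g\|_2^2$. Using $(1-\theta)\ell+\theta A=\Lambda$ and $\Lambda+2(1-\theta)L=A$, we compute
\[
(1-\theta)\kappa-\theta L\eta^2
=\frac{1-\theta}{2A}+\frac{2L}A\Bigl((1-\theta)\eta-\frac{\Lambda\eta^2}2\Bigr)
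=\frac{1-\theta}{2A}+\frac{(1-\theta)^2L}{A\Lambda}
=\frac{1-\theta}{2\Lambda}.
\]
Together with the first condition in~\eqref{eq:uniform}, this yields
\begin{equation}\label{eq:Vdrop}
V(y)\le f(x)-\frac{(1-\theta)C_1^2}{2\Lambda}\|a\|_2^2 .
\end{equation}

Part (a) follows from~\eqref{eq:Vdrop} and~\eqref{eq:sandwich}. For part (b), substitute $f(x)=V(x)+\|a\|_2^2/(2L)$ in~\eqref{eq:Vdrop}. The condition on $\Lambda$ gives
\[
V(x_{t+1})\le V(x_t)-\frac{(1-\theta)C_1^2}{4\Lambda}\|\nabla f(x_t)\|_2^2 .
\]
Sum over $t$, and note that $V(x_0)-V(x_T)\le\Delta$ by~\eqref{eq:sandwich}.
\end{proof}

\subsection{Convergence in Every Norm}

From here on we do not assume~\eqref{eq:uniform}. For a norm $N$ on $\R^d$, let $N_j$ be the maximum of $N(v)$ over Euclidean unit vectors $v$ with at most $j$ nonzero entries. Define
\[
\cL_N=N_k^2L+N_d^2\ell .
\]
For the $\ell_p$ norm with $1\le p\le2$, this equals $k^{2/p-1}L+d^{2/p-1}\ell$. For the $\ell_1$ norm we write it as $\cL=kL+d\ell=d(\eps L+\ell)$.

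\begin{theorem}[Arbitrary gradients]\label{thm:norm}
The output $\hat x$ of Algorithm~\ref{alg:clip} satisfies, for every norm $N$,
\[
N(\nabla f(\hat x))^2\le\frac{62\,\cL_N\Delta}{T} .
\]
\end{theorem}

\begin{proof}
Consider one iteration, from $x=x_t$ to $y=x_{t+1}$, and let $r=a-g$. The threshold equation says $\|r\|_1=5kLc/\ell$. Since $a^\top g=\|g\|_2^2+c\|r\|_1$,
\begin{equation}\label{eq:Q}
2Q=\frac{\|g\|_2^2}\ell+\frac{5kLc^2}{\ell^2}=\frac{\|g\|_2^2}\ell+\frac{\|r\|_1^2}{5kL} .
\end{equation}
Let $U=f-\|\nabla f\|_2^2/(4L)$, so that $\inf f\le U\le f$ by~\eqref{eq:sandwich}. We claim that $U(y)\le U(x)-D_t$.

For a gradient step, $U(y)\le f(y)\le f(x)-\|a\|_2^2/(2L)=U(x)-D_t$.

For a clipped step, $h=-g/\ell$. Lemma~\ref{lem:twopoint} and Young's inequality give
\begin{align*}
f(y)&\le f(x)+a^\top h+(b-a)^\top h_S+\frac\ell2\|h\|_2^2+\frac L2\|h_S\|_2^2\\
&\le f(x)+\frac{\|a\|_2^2+\|b\|_2^2}{4L}+a^\top h+\frac\ell2\|h\|_2^2+\frac{5L}2\|h_S\|_2^2 .
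\end{align*}
Here $a^\top h=-2Q$. Since $\|h_S\|_2^2\le kc^2/\ell^2$, the last two terms sum to at most $Q$ by~\eqref{eq:Q}. The test in the algorithm then gives
\[
U(y)\le U(x)+\frac{\|a\|_2^2}{2L}-Q\le U(x)-\frac Q3=U(x)-D_t .
\]

Summing the claim shows that $D:=\min_tD_t\le\Delta/T$. At the output, \eqref{eq:Q} and $\|r\|_2\le\|a\|_2$ give
\[
\|g\|_2^2\le6\ell D,\qquad\|r\|_1^2\le30kLD,\qquad\|r\|_2^2\le4LD .
\]
As in~\cite{crt}, sort the entries of $r$ by decreasing magnitude and split $r$ into consecutive blocks $r^{(1)},r^{(2)},\dots$ of $k$ entries, the last possibly shorter. Then $\|r^{(j+1)}\|_2\le\|r^{(j)}\|_1/\sqrt k$, so $N(r)\le N_k(\|r\|_2+\|r\|_1/\sqrt k)$. Hence
\[
N(a)\le N(g)+N(r)\le\sqrt6\,N_d\sqrt{\ell D}+(2+\sqrt{30})\,N_k\sqrt{LD}.
\]
The theorem follows from the Cauchy--Schwarz inequality, because $6+(2+\sqrt{30})^2<62$.
\end{proof}

\subsection{Convergence with Stochastic Gradients}

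We say that an unbiased stochastic gradient oracle has \emph{noise level} $\sigma$ if, at every $x$, the standard deviations of its $d$ coordinates sum to at most $\sigma$. This includes the coordinate-wise variance model of~\cite{bernstein,jiang,tao}, with $\sigma=\sum_i\sigma_i$.

\begin{theorem}[Noisy gradients]\label{thm:stoch}
For arbitrary estimates $\hat a_t$, with errors $e_t=\|\hat a_t-\nabla f(x_t)\|_1$, Algorithm~\ref{alg:sign} satisfies
\begin{equation}\label{eq:pathwise}
\frac1T\sum_{t<T}\|\nabla f(x_t)\|_1\le\frac{3\Delta}{\eta T}+8\cL\eta+\frac{10}T\sum_{t<T}e_t .
\end{equation}
If each $\hat a_t$ averages $B$ independent samples of noise level $\sigma$, and $\eta=\sqrt{3\Delta/(8\cL T)}$, then the output satisfies
\[
\E\|\nabla f(\hat x)\|_1\le10\sqrt{\frac{\cL\Delta}T}+\frac{10\sigma}{\sqrt B}.
\]
In particular, $O(\cL\Delta\sigma^2/\gamma^4)$ samples suffice for any accuracy $0<\gamma\le\min\{\sigma,\sqrt{\cL\Delta}\}$.
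\end{theorem}

\begin{proof}
Let $\|v\|_{[k]}=\max_{|S|=k}\|v_S\|_1$, which is a norm bounded by $\|v\|_1$. Define
\[
W(x)=f(x)-\eta\|\nabla f(x)\|_{[k]} .
\]
A sign step of size $\eta$ on the $k$ largest entries of the true gradient shows, by $L$-smoothness, that $W\ge\inf f-kL\eta^2/2$. Now consider one iteration and drop the index $t$. We have
\begin{equation}\label{eq:fW}
f(x)\le W(x)+\eta\|\hat a\|_{[k]}+\eta e .
\end{equation}

Suppose that $\|\hat a\|_{[k]}\le\|\hat a\|_1/3$, so $h=-\eta\,\sgn(\hat a)$. In Lemma~\ref{lem:twopoint}, the quadratic terms sum to at most $\cL\eta^2/2$, and
\[
b^\top h_S\le\eta\|b\|_{[k]},\qquad
a^\top h_G\le-\eta\bigl(\|\hat a\|_1-\|\hat a\|_{[k]}\bigr)+\eta e .
\]
With~\eqref{eq:fW}, this gives
\[
W(y)\le W(x)-\eta\bigl(\|\hat a\|_1-2\|\hat a\|_{[k]}\bigr)+2\eta e+\cL\eta^2/2 .
\]

Suppose instead that $\|\hat a\|_{[k]}>\|\hat a\|_1/3$. Then $L$-smoothness and~\eqref{eq:fW} give
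\[
W(y)\le f(y)\le f(x)-2\eta\|\hat a\|_{[k]}+2\eta e+2kL\eta^2\le W(x)-\eta\|\hat a\|_{[k]}+3\eta e+2\cL\eta^2 .
\]

Since $\|\hat a\|_1\ge\|a\|_1-e$, in both cases
\[
W(y)\le W(x)-\frac\eta3\|a\|_1+\frac{10}3\eta e+2\cL\eta^2 .
\]
Summing over $t$ and using $W(x_0)-W(x_T)\le\Delta+\cL\eta^2/2$ proves~\eqref{eq:pathwise}. The second bound follows from $\E e_t\le\sigma/\sqrt B$ and $2\sqrt{24}<10$. For the last claim, take $T=\lceil400\cL\Delta/\gamma^2\rceil$ and $B=\lceil400\sigma^2/\gamma^2\rceil$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the Descent Lemma}

We use the dual set spectral sparsification lemma of Boutsidis, Drineas and Magdon-Ismail~\cite[Section~3]{bdm}, which builds on~\cite{bss}. When its second set of vectors is the standard basis, it reads as follows. If $v_1,\dots,v_d\in\R^m$ satisfy $\sum_iv_iv_i^\top=I$ and $m<k\le d$, then there are weights $s_i\ge0$, at most $k$ of them nonzero, such that
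\[
\sum_is_iv_iv_i^\top\succeq\bigl(1-\sqrt{m/k}\bigr)^2I
\qquad\text{and}\qquad
\max_is_i\le\bigl(1+\sqrt{d/k}\bigr)^2 .
\]
Apply this to the rows of a matrix whose columns are an orthonormal basis of an $m$-dimensional subspace $E\subset\R^d$. Any set $S$ of size $k$ that contains the support of the weights satisfies
\begin{equation}\label{eq:select}
\|x_S\|_2^2\ge\vartheta\|x\|_2^2\quad\text{for all }x\in E,
\qquad\text{where }\vartheta=\Bigl(\frac{\sqrt k-\sqrt m}{\sqrt d+\sqrt k}\Bigr)^2 .
\end{equation}

\begin{theorem}\label{thm:descentlower}
Let $1\le m<k$ and $\lambda=\min\{L,\vartheta L+\ell\}$. Consider a deterministic algorithm that is given $f(0)$ and $\nabla f(0)$, queries $(f,\nabla f)$ at up to $m-1$ further points, and outputs $\hat x$. For every $v\in\R^d$ there is a quadratic $f\in\F$ with $\nabla f(0)=v$ and
\[
f(\hat x)\ge f(0)-\frac{\|v\|_2^2}{2\lambda} .
\]
If $m\le k/4$, then $\lambda\ge(\eps L+\ell)/16$.
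\end{theorem}

\begin{proof}
Answer all queries according to $v^\top x+\frac\lambda2\|x\|_2^2$, whose minimum is $-\|v\|_2^2/(2\lambda)$. Let $E$ be an $m$-dimensional subspace containing the queries and the output. It suffices to find a symmetric $H$ with $Hx=\lambda x$ on $E$ such that $f(x)=v^\top x+\frac12x^\top Hx$ lies in $\F$. The two functions then have the same values and gradients at every point of $E$.

Choose $S$ as in~\eqref{eq:select}. Let $z_1,\dots,z_m$ be an orthonormal basis of $E$ that diagonalizes the form $x\mapsto\|x_S\|_2^2$, with eigenvalues $\theta_j\in[\vartheta,1]$. The vectors $(z_j)_S$ are pairwise orthogonal, and hence so are the vectors $(z_j)_G$. Let $u_j$ and $w_j$ be their normalizations, with $w_j=0$ if $\theta_j=1$. Then $z_j=\sqrt{\theta_j}\,u_j+\sqrt{1-\theta_j}\,w_j$. Define
\[
z_j'=\sqrt{1-\theta_j}\,u_j-\sqrt{\theta_j}\,w_j,\qquad
\mu_j=\frac{\max\{0,\lambda(1-\theta_j)-\ell\}}{\theta_j},\qquad
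H=\sum_j\bigl(\lambda z_jz_j^\top-\mu_jz_j'z_j'^\top\bigr).
\]
The vectors $z_j$ and the nonzero vectors $z_j'$ are orthonormal, so $Hx=\lambda x$ on $E$. Since $\lambda\le\theta_jL+\ell$, we have $0\le\mu_j\le L$, and hence $\|H\|_2\le L$. The block of $H$ on $G$ is
\[
\sum_j\bigl(\lambda(1-\theta_j)-\mu_j\theta_j\bigr)w_jw_j^\top=\sum_j\min\{\lambda(1-\theta_j),\ell\}\,w_jw_j^\top,
\]
which has norm at most $\ell$. Thus $f\in\F$. Finally, $m\le k/4$ implies $\vartheta\ge\eps/16$, which gives the last claim.
\end{proof}

For $v=\one$, the conditions~\eqref{eq:uniform} hold with $C_1=C_2=1$. As $\eps\to0$ and $m/k\to0$, the decrements in Theorems~\ref{thm:descent}(a) and~\ref{thm:descentlower} then differ by a factor of at most $2+o(1)$. Like the theorem of Pan and Li, these two statements do not require $f$ to be bounded below.

\subsection{Optimality in Every Norm}

We adapt the one-dimensional resisting oracle of~\cite{chewi,jiang}. Let $s>0$, and let $Z\subset\R$ be a union of $n$ compact intervals, possibly single points, of total length $|Z|$. Define
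\[
\psi_Z(\xi)=\frac1s\int_{\xi-s/2}^{\xi+s/2}\min\Bigl\{s,\ \max\bigl\{0,\tfrac32s-\mathrm{dist}(\tau,Z)\bigr\}\Bigr\}\,d\tau .
\]
The function $\psi_Z$ is nonnegative, $C^1$ and $1$-Lipschitz. It equals $s$ on $Z$ and vanishes at distance at least $2s$ from $Z$. Its integral equals that of the integrand, so
\begin{equation}\label{eq:psi}
\int_\R\psi_Z\le s|Z|+2ns^2 .
\end{equation}

\begin{theorem}\label{thm:normlower}
Fix a norm $N$ and a deterministic algorithm that makes $T\ge1$ gradient queries, without access to function values, and outputs $\hat x$. There is $f\in\F$ with $\sup f-\inf f\le\Delta$ and $N(\nabla f(\hat x))^2\ge\cL_N\Delta/(8T)$.
\end{theorem}

\begin{proof}
By the definition of $\cL_N$, there is a vector $v$ with $N(v)^2\ge\cL_N/2$ such that either $\|v\|_2^2=\ell$, or $\|v\|_2^2=L$ and $v$ has at most $k$ nonzero entries. In both cases, $f(x)=\varphi(v^\top x)$ lies in $\F$ whenever $\varphi$ is $C^2$ and $|\varphi''|\le1$.

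Let $s^2=\Delta/(4T)$ and answer every query with $sv$. Let $Z$ be the set of values of $v^\top x$ at the queries and the output, so $Z$ has at most $2T$ points. Take $\varphi'=\psi_Z$. Then $f$ is consistent with all answers, and $\sup f-\inf f\le\Delta$ by~\eqref{eq:psi}. Finally, $N(\nabla f(\hat x))^2=s^2N(v)^2\ge\cL_N\Delta/(8T)$.
\end{proof}

In this construction the bad set is fixed and may be revealed in advance. So an unknown and moving bad set costs only a constant factor in the worst case.

\subsection{Optimality with Stochastic Gradients}

We combine two known results.
\begin{itemize}
\item \cite[Theorem~3]{arjevani}: There are absolute constants $c_1,c_2>0$ with the following property. Let $\gamma'\le c_1\sqrt{\beta\Delta}$. Consider $\beta$-smooth functions $F$ with $F(0)-\inf F\le\Delta$, and unbiased gradient oracles of total variance at most $\varsigma^2$. Every randomized algorithm needs $c_2\beta\Delta\varsigma^2/\gamma'^4$ queries in the worst case to reach $\E\|\nabla F\|_2\le\gamma'$, even if it also sees exact function values. The hard functions are infinitely differentiable and have dimension $\widetilde O(\beta^2\Delta^2\varsigma^2/\gamma'^6)$.
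\item \cite{kashin}: There is an absolute constant $c_3>0$ such that every $\R^n$ has a subspace of dimension $\lfloor n/2\rfloor$ on which $\|v\|_1\ge c_3\sqrt n\|v\|_2$.
\end{itemize}

\begin{theorem}\label{thm:stochlower}
There is an absolute constant $c_0>0$ such that the following holds. Let $0<\gamma\le c_0\min\{\sigma,\sqrt{\cL\Delta}\}$, and let $k$ be at least a suitable fixed polynomial in $\cL\Delta/\gamma^2$ and $\sigma/\gamma$. Then every randomized algorithm needs $\Omega(\cL\Delta\sigma^2/\gamma^4)$ samples of noise level $\sigma$ to reach $\E\|\nabla f(\hat x)\|_1\le\gamma$, in the worst case over $f\in\F$ with $f(0)-\inf f\le\Delta$.
\end{theorem}

\begin{proof}
Let $(n,\beta)$ be whichever of $(k,L)$ and $(d,\ell)$ has the larger product, so that $\cL/2\le n\beta\le\cL$. Take the hard instances $F$ above with $\varsigma^2=\sigma^2/n$ and $\gamma'=\gamma/(c_3\sqrt n)$. The condition on $\gamma'$ holds if $c_0$ is small. Their dimension is $m=\widetilde O((\cL\Delta/\gamma^2)^2\sigma^2/\gamma^2)$, which is at most $\lfloor n/2\rfloor$ by the assumption on $k$.

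Choose $P\in\R^{d\times m}$ with orthonormal columns, supported on the first $n$ coordinates, such that $\|Pv\|_1\ge c_3\sqrt n\|v\|_2$ for all $v$. Then $f(x)=F(P^\top x)$ lies in $\F$. Answer a query $x$ by applying $P$ to a stochastic gradient of $F$ at $P^\top x$. By the Cauchy--Schwarz inequality, this oracle has noise level $\sqrt n\,\varsigma=\sigma$.

If $\E\|\nabla f(\hat x)\|_1\le\gamma$, then $\E\|\nabla F(P^\top\hat x)\|_2\le\gamma'$. The number of samples is therefore at least $c_2\beta\Delta\varsigma^2/\gamma'^4=c_2c_3^4\,n\beta\Delta\sigma^2/\gamma^4$.
\end{proof}

\subsection{Sign Descent Pays the Square Root}

\begin{theorem}\label{thm:signlower}
Fix $L,\ell,k,d$ and $\Delta>0$. For all sufficiently large $T$ and every $\eta>0$, there are $f\in\F$ with $\sup f-\inf f\le\Delta$ and a point $x_0$ such that the iterates $x_{t+1}=x_t-\eta\,\sgn(\nabla f(x_t))$ satisfy
\[
\min_{t\le T}\|\nabla f(x_t)\|_1^2\ge\frac{d\sqrt{\eps(1-\eps)}\,L\Delta}{4T} .
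\]
\end{theorem}

\begin{proof}
Let $q(x)=\frac L2(u^\top x)(w^\top x)$, with $u,w$ as in~\eqref{eq:example}. We first make $q$ bounded without leaving $\F$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $0<\nu\le1$, let $\omega(x)=\chi(\nu\log\|x\|_2)$ and $\omega(0)=1$. For a constant $C$ depending only on $\chi$,
\[
\|\nabla\omega\|_2\le\frac{C\nu}{\|x\|_2},\qquad
\|\nabla^2\omega\|_2\le\frac{C\nu}{\|x\|_2^2},\qquad
\|\nabla q\|_2\le\frac L2\|x\|_2,\qquad
|q|\le\frac L4\|x\|_2^2 .
\]
Hence $\|\nabla^2(\omega q)-\omega\nabla^2q\|_2\le2CL\nu$, and we choose $\nu$ to make this at most $\ell/2$. The matrix $\nabla^2q$ has norm $L/2$ and a zero block on the good coordinates, so $\omega q\in\F$. This function has compact support. For a small $\rho>0$, the function $f_0(x)=\rho^2(\omega q)(x/\rho)$ therefore lies in $\F$, satisfies $|f_0|\le\Delta/2$, and equals $q$ on the ball of radius $\rho$.

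Now put
\[
J=L\sqrt{k(d-k)},\qquad\gamma^2=\frac{J\Delta}{4T},\qquad\eta_0=\frac\rho{\sqrt d},\qquad s=\frac\gamma{\sqrt{d\ell}},\qquad v=\sqrt{\ell/d}\,\one .
\]
Take $T$ so large that $4s^2\le\Delta$ and $s\le\eta_0\sqrt{d\ell}/2$. These conditions do not involve $\eta$. We must keep $\|\nabla f(x_t)\|_1\ge\gamma$. A function $\varphi(v^\top x)$ with $|\varphi''|\le1$ lies in $\F$. Wherever $|\varphi'|=s$, its gradient has $\ell_1$ norm $\gamma$, and a sign step moves $v^\top x$ by $\eta\sqrt{d\ell}$. There are three cases.

\emph{Case $\eta\le2\gamma/J$.} Take $f=\varphi(v^\top x)$ with $\varphi'=\psi_Z$ and $Z=[-T\eta\sqrt{d\ell},0]$, and start at $0$. Then $v^\top x_t\in Z$ for all $t\le T$. By~\eqref{eq:psi}, $\sup f-\inf f\le\gamma\eta T+2s^2\le\Delta$.

\emph{Case $\eta\ge\eta_0$.} Let $\zeta=\eta\sqrt{d\ell}/2\ge s$, and take $f=\varphi(v^\top x)$ with $\varphi'=\psi_{\{\zeta\}}-\psi_{\{-\zeta\}}$. Then $\varphi'(\pm\zeta)=\pm s$ and $\sup f-\inf f\le4s^2\le\Delta$. Starting at $\frac\eta2\one$, the iterates alternate between $\pm\frac\eta2\one$.

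\emph{Case $2\gamma/J<\eta<\eta_0$.} Take $f=f_0$ and start at $\frac\eta2\one$. We have
\[
\nabla f_0\bigl(\pm\tfrac\eta2\one\bigr)=\pm\frac{L\eta}4\bigl(\sqrt{d-k}\,u+\sqrt k\,w\bigr).
\]
So the iterates again alternate between $\pm\frac\eta2\one$, and their gradients have $\ell_1$ norm $\eta J/2>\gamma$.
\end{proof}

The required $T$ in this construction grows exponentially in $L/\ell$. In all three cases, each gradient entry has a constant nonzero magnitude along the trajectory. The theorem therefore also covers constant-step Adam with $\beta_1=0$, any $\beta_2<1$, a bias-corrected second moment and no regularization constant, since that method produces the same iterates.

\end{document}
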